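\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Large deviation inequalities and strong laws for martingales with given marginal laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $S_k=X_1+\dots+X_k$ be a martingale of which only the law of each $X_i$ is known. For arbitrary centered laws, which may vary with $i$, we determine the largest possible tail of $\max_{k\le n}|S_k|$, up to absolute constant factors in the level and in the probability. The general answer involves a recursion. When the data are integrable bounds on the tails of the $|X_i|$, it is a closed formula, which also covers the upper tail of supermartingales. We deduce a necessary and sufficient condition on the marginal laws for all such martingales to satisfy the strong law of large numbers. This condition depends on the order of the laws inside dyadic blocks. We also show that all such martingales converge almost surely if and only if Kolmogorov's three series and a fourth one converge.
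\end{abstract}
\begin{keyword}
Large deviations; martingales; strong law of large numbers; three-series theorem
\MSC 60F10 \sep 60F15 \sep 60G42 \sep 60E15
\end{keyword}
\end{frontmatter}

\section{Introduction}
Consider martingale differences $(X_i,\F_i)_{i\ge1}$ with partial sums $S_k$. Lesigne and Voln\'y \cite{LV} showed that a uniform bound on $Ee^{|X_i|}$ gives $P(S_n\ge n)=O(\exp\{-cn^{1/3}\})$. For each $\alpha\in(0,1)$, and also for supermartingales, Fan, Grama and Liu \cite{FGL} obtained
\begin{equation}\label{fgl}
P\Big(\max_{k\le n}S_k\ge n\Big)=O(\exp\{-cn^\alpha\})
\end{equation}
from a uniform bound on $E\exp\{|X_i|^{2\alpha/(1-\alpha)}\}$, and proved that $\alpha$ cannot be increased. Fan and Giraudo \cite{FG} replaced this moment by a tail bound and treated smooth Banach spaces.

These hypotheses involve only the marginal laws, that is, the law of each $X_i$ taken separately. The same is true of classical strong laws for martingales. Chow \cite{Chow} proved that $S_n/n\to0$ a.s.\ if $\sum_iE|X_i|^p/i^{1+p/2}<\infty$ for some $p\ge2$. Elton \cite{Elton} proved that all martingales whose differences have one fixed centered law satisfy $S_n/n\to0$ a.s.\ if and only if this law is in $L\log L$.

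For independent summands the consequences of arbitrary marginal laws are well understood. Kolmogorov's three series decide convergence. Prokhorov \cite{Pro} reduced the strong law to the tails of dyadic block sums, and Nagaev \cite{Nag} gave a criterion in terms of the individual laws. Moments and tails were computed up to absolute constants by Lata{\l}a \cite{Lat} and by Hitczenko and Montgomery-Smith \cite{HMS}. To our knowledge, there were no corresponding results for martingales with arbitrary marginal laws.

We therefore ask how large the tail of a martingale with given marginal laws can be, and for which laws all such martingales converge or obey the strong law. We answer the first question up to absolute constants, and the second by necessary and sufficient conditions. No moment beyond the first is assumed.

Section \ref{s2} contains the statements, and Sections \ref{s3}--\ref{s6} contain the proofs. An \emph{interval} is a finite, possibly empty, set of consecutive integers. Partitions into intervals are listed from left to right. We set $\sup\emptyset=0$ and $T_a(v)=\max\{-a,\min\{v,a\}\}$.

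\section{Main Results}\label{s2}
We begin with conditions on the absolute values. Let $R_i\ge0$ be integrable random variables, let $Q_i(s)=\inf\{x\ge0:P(R_i>x)\le s\}$, and consider the condition
\begin{equation}\label{dom}
P(|X_i|>x)\le P(R_i>x),\qquad x\ge0,\ i\ge1.
\end{equation}
For an interval $I$, an integer $m\ge1$ and $u=2^{-m}$, put
\begin{align*}
L&=\max\sum_{j=1}^m\Big(\sum_{i\in I_j}Q_i(2^{-j})^2\Big)^{1/2},\\
V&=\sup\Big\{x>0:\ \sum_{i\in I}\int_0^u(Q_i\wedge x)^2\ge ux^2\Big\},\\
D&=\sup\Big\{x>0:\ \sum_{i\in I}\min\Big(\int_0^uQ_i\wedge x,\ \int_0^u(Q_i-x)^+\Big)\ge ux\Big\},
\end{align*}
where the maximum is over partitions of $I$ into intervals $I_1,\dots,I_m$. Let $\Gamma(I,m)=\max\{L,V,D\}$.

\begin{theorem}\label{th1}
Let $n,m\ge1$ and $\Gamma=\Gamma([1,n],m)$. If $(X_i,\F_i)$ are supermartingale differences satisfying (\ref{dom}), then
\begin{equation}\label{up}
P\Big(\max_{k\le n}S_k>29\,\Gamma\Big)\le34\cdot2^{-m}.
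\end{equation}
Conversely, there are martingale differences $\widehat X_i$, with $\widehat X_i$ symmetric and $|\widehat X_i|$ distributed as $R_i$, such that
\begin{equation}\label{low}
P\big(\widehat S_n\ge\Gamma/40\big)\ge2^{-m}/2000.
\end{equation}
\end{theorem}

The term $L$ describes a game of $m$ rounds in which only the winners of a round go on. The survivors of $j$ rounds form an event of probability $2^{-j}$, so they may take steps of size $Q_i(2^{-j})$. The example of \cite{FGL}, in contrast, selects its rare event once, at time zero. The term $V$ describes a single round on an event of probability $u$. The term $D$ is the drift that compensates large jumps which do not occur, the effect behind Elton's theorem. Since $(Q_i-x)^+\le Q_i^2/x$, we always have
\begin{equation}\label{VD}
\max\{V,D\}^2\le\frac1u\sum_{i\in I}\int_0^uQ_i^2.
\end{equation}

Under the hypothesis of \cite{FGL} one can take $Q_i(s)=(\log(C/s))^{(1-\alpha)/(2\alpha)}$. Then (\ref{VD}) and the Cauchy--Schwarz inequality give $\Gamma=O(\sqrt n\,m^{1/(2\alpha)})$, and (\ref{fgl}) follows with $m$ a small multiple of $n^\alpha$. For general tails we obtain a criterion for the power $\alpha$.

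\begin{corollary}\label{co1}
For $\alpha\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are $x,c,C>0$ such that $P(\max_{k\le n}S_k\ge nx)\le C\exp\{-cn^\alpha\}$ for all $n$ and all supermartingales satisfying (\ref{dom}).
\item[(b)] $\Gamma([1,n],\lceil an^\alpha\rceil)=O(n)$ for some $a>0$.
\end{enumerate}
\end{corollary}

Next we prescribe the laws of the $X_i$ themselves. Let $\mu_1,\dots,\mu_n$ be integrable centered laws, and fix a median $c_i$ of $\mu_i$. Asymmetry can restrict the martingale severely: two-point laws, for instance, force independence. Call a measure $\nu$ a \emph{centered part} of $\mu_i$ if $0\le\nu\le\mu_i$ and $\int v\,\nu(dv)=0$, and write $|\nu|$ for its mass. For $0<w\le1$, let $\C_i(w)$ be the set of probability laws $\rho$ such that $w\rho$ is a centered part of $\mu_i$. For $w>0$ and bounded Borel $f\ge0$, put
\[
F_i(w,f)=\sup\Big\{\int f(|v-c_i|)\,\nu(dv):\ \nu\text{ a centered part of }\mu_i,\ |\nu|\le w\Big\}.
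\]
This is a linear optimization problem which involves $\mu_i$ alone.

Let $u=2^{-m}$, $r_j=4^j$ and $w_j=u\,e^{16r_j}$, and let $N$ be the number of $j\ge1$ with $w_j<1$. For $1\le j\le N$ and $y>0$, put $\Phi_{j,y}(v)=\cosh(2r_jT_1(v/y))-1$ and
\[
\beta_j(I)=\sup\Big\{y>0:\ \prod_{i\in I}\Big(1+\frac{F_i(w_j,\Phi_{j,y})}{w_j}\Big)\ge e^{r_j}\Big\}.
\]
This functional is modelled on the one in \cite{Lat}. Set $g_{N+1}=g_{N+2}=0$, and define recursively, for $j=N,\dots,1$ and $0\le t\le n$,
\begin{align*}
\phi_i(j,z)&=\max_{j\le l\le N+1}F_i\big(w_l,\1_{(z-g_{l+1}(i-1),\,\infty)}\big),\\
g_j(t)&=\sup\Big\{z>0:\ \sum_{i\le t}\phi_i(j,z)\ge w_j\Big\}.
\end{align*}
Roughly, $g_j(t)$ is the height that successive rare jumps can reach by time $t$ with probability $w_j$. It is nondecreasing in $t$ and nonincreasing in $j$. Finally, put
\begin{gather*}
L^*=\max\sum_{j=1}^N\beta_j(I_j),\qquad J^*=g_1(n),\\
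D^*=\sup\Big\{x>0:\ \exists\,t\le n,\ \rho_i\in\C_i(u),\ \Big|\sum_{i\le t}\int\big(c_i+T_x(v-c_i)\big)\rho_i(dv)\Big|\ge x\Big\}.
\end{gather*}
The maximum is over partitions of $[1,n]$ into intervals $I_N,\dots,I_1$, and $L^*=0$ if $N=0$. All three numbers are finite, by dominated convergence. Let $\Gamma^*([1,n],m)=\max\{L^*,J^*,D^*\}$. For other intervals $I$, define $\Gamma^*(I,m)$ by renumbering the laws.

\begin{theorem}\label{th2}
There is an absolute constant $C$ with the following property. Let $\mu_1,\dots,\mu_n$ be integrable centered laws, $m\ge1$ and $\Gamma^*=\Gamma^*([1,n],m)$. Every martingale with marginal laws $\mu_i$ satisfies
\[
P\Big(\max_{k\le n}|S_k|>C\,\Gamma^*\Big)\le C\,2^{-m},
\]
and some martingale with these marginal laws satisfies
\[
P\Big(\max_{k\le n}|\widehat S_k|\ge\Gamma^*/C\Big)\ge2^{-m}/C.
\]
\end{theorem}

We have not tried to optimize the constants. What matters is that the probability is determined up to a constant factor, and not only on a logarithmic scale. This allows us to solve the martingale form of Prokhorov's problem. Let $0<b_1\le b_2\le\dots\to\infty$. For $k\ge0$ and $\varepsilon>0$, put $B_k=\{i:2^k\le b_i<2^{k+1}\}$ and
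\[
m_k(\varepsilon)=\inf\{m\ge1:\ \Gamma(B_k,m)>\varepsilon2^k\},
\]
with $\inf\emptyset=\infty$. Define $m_k^*(\varepsilon)$ in the same way from $\Gamma^*$.

\begin{theorem}\label{th3}
(i) Let $\mu_i$, $i\ge1$, be integrable centered laws. Every martingale with these marginal laws satisfies $S_n/b_n\to0$ a.s.\ if and only if
\[
\sum_k2^{-m_k^*(\varepsilon)}<\infty\quad\text{for every }\varepsilon>0.
\]
If the $\mu_i$ are symmetric, $m_k^*$ may be replaced by $m_k$, computed with $R_i$ distributed as $|X_i|$.

(ii) Every supermartingale satisfying (\ref{dom}) has $\limsup S_n/b_n\le0$ a.s.\ if and only if $\sum_k2^{-m_k(\varepsilon)}<\infty$ for every $\varepsilon>0$.

(iii) Convergence of these series for some $\varepsilon>0$ characterizes, in the same way, the a.s.\ properties $\limsup|S_n|/b_n<\infty$ in (i) and $\limsup S_n/b_n<\infty$ in (ii).
\end{theorem}

For $p\ge2$, the bound $Q_i(s)\le\|R_i\|_ps^{-1/p}$ and (\ref{VD}) give $\Gamma(I,m)\le C_p2^{m/p}(\sum_I\|R_i\|_p^2)^{1/2}$, so Theorem \ref{th3} contains Chow's theorem.

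For independent symmetric summands, the strong law depends only on the laws of the dyadic block sums \cite{Pro}. It is therefore unaffected by permutations inside the blocks. No condition with this invariance can be necessary and sufficient for martingales.

\begin{corollary}\label{co2}
There are symmetric, finitely supported laws $\mu_i$ such that $S_n/n\to0$ a.s.\ fails for some martingale with these marginal laws, but holds for every martingale once the order of the laws is reversed inside each block $[2^k,2^{k+1})$.
\end{corollary}

Our last result concerns convergence. Let $\xi_i$ have law $\mu_i$, and write $\xi_i'=\xi_i\1_{\{|\xi_i|\le1\}}$ and $\xi_i''=\xi_i-\xi_i'$.

\begin{theorem}\label{th4}
Let $\mu_i$, $i\ge1$, be integrable centered laws. Every martingale with these marginal laws converges a.s.\ if and only if the four series
\[
\sum_iP(|\xi_i|>1),\quad\sum_iE\xi_i',\quad\sum_i\operatorname{Var}\xi_i',\quad\sum_i\min\big\{E|\xi_i'-E\xi_i'|,\ E|\xi_i''|\big\}
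\]
converge. Otherwise some such martingale diverges a.s.
\end{theorem}

For example, let $\xi_i$ be symmetric, with $|\xi_i|=2^i$ with probability $2^{-i}$ and $|\xi_i|=i^{-a}$ otherwise, where $a>0$. The independent series converges exactly when $a>1/2$. All martingales converge exactly when $a>1$.

\section{Proof of Theorem \ref{th1} and Corollary \ref{co1}}\label{s3}
We use the maximal Azuma--Hoeffding inequality \cite{Hoe}: if $\zeta_i$ is adapted and $|\zeta_i|\le a_i$, then for $x>0$,
\[
P\Big(\max_k\sum_{i\le k}\big(\zeta_i-E(\zeta_i|\F_{i-1})\big)>x\Big)\le\exp\Big\{-\frac{x^2}{2\sum_ia_i^2}\Big\}.
\]
The following consequence adapts an argument of Montgomery-Smith \cite{MS} for Rademacher sums.

\begin{lemma}\label{az}
Let $\zeta_i$ be adapted with $|\zeta_i|\le a_i$ for $i\in I=(s,t]$. Suppose that $\lambda>0$ and that $\sum_{j\le r}(\sum_{I_j}a_i^2)^{1/2}\le\lambda$ for every partition of $I$ into $r$ intervals. Then
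\[
P\Big(\max_{k\in I}\sum_{s<i\le k}\big(\zeta_i-E(\zeta_i|\F_{i-1})\big)>8\lambda\ \Big|\ \F_s\Big)\le e^{-9r}.
\]
\end{lemma}
\emph{Proof.} Placing the indices with $a_i>\lambda/r$ in separate intervals, we see that there are fewer than $r$ of them and that their $a_i$ add up to at most $\lambda$. They contribute at most $2\lambda$. The other indices satisfy $\sum a_i^2\le2\lambda^2/r$. Otherwise, cutting each time their sum of squares exceeds $(\lambda/r)^2$, we would get $r$ intervals with $(\sum a_i^2)^{1/2}>\lambda/r$. Apply the Azuma--Hoeffding inequality to these indices with $x=6\lambda$. \hfill$\Box$

\begin{lemma}\label{pz}
Let $\xi_i$ be finitely many independent symmetric random variables, and let $\kappa=\sum E(\xi_i^2\wedge1)$. If $|\xi_i|\ge a_i\ge0$, then $P(\sum\xi_i\ge\frac12(\sum a_i^2)^{1/2})\ge3/32$. In all cases,
\[
P\Big(\sum\xi_i\ge\frac{\sqrt\kappa}4\Big)\ge\frac{27}{512}\cdot\frac\kappa{1+\kappa}.
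\]
\end{lemma}
\emph{Proof.} The Paley--Zygmund inequality gives $P(Z\ge EZ/4)\ge\frac9{16}(EZ)^2/EZ^2$ for $Z\ge0$. Conditionally on the $|\xi_i|$, the variable $Z=(\sum\xi_i)^2$ has $EZ^2\le3(EZ)^2$. Hence, by symmetry, $\sum\xi_i\ge\frac12(\sum\xi_i^2)^{1/2}$ with conditional probability at least $3/32$. For the second claim, apply the same inequality also to $Z=\sum(\xi_i^2\wedge1)$, for which $EZ^2\le\kappa^2+\kappa$. \hfill$\Box$

\medskip
The proofs in \cite{LV,FGL} truncate once, use the Azuma--Hoeffding inequality for the bounded part, and bound the rest by its variance. We do this at about $\log m$ levels, and use each level only after the martingale has crossed a moving barrier.

By homogeneity, it suffices for (\ref{up}) to show that $\Gamma<1$ implies $P(\max_kS_k>29)\le34u$.

\emph{Step 1: large jumps and drift.} Since $V<1$ and the $Q_i$ are nonincreasing,
\begin{equation}\label{var}
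\sum_i\int_0^v(Q_i\wedge1)^2<v,\qquad u\le v\le1.
\end{equation}
In particular $\sum_i\min\{P(R_i>1),u\}<u$, whence $\sum_iP(|X_i|>1)<u$.

Put $d_i=E(T_1(X_i)|\F_{i-1})$ and $M_k=\sum_{i\le k}(T_1(X_i)-d_i)$. We have $d_i^+\le E(f(|X_i|)|\F_{i-1})$ for $f(x)=x\wedge1$. By the supermartingale property, this also holds for $f(x)=(x-1)^+$. If $P(A)\ge u$, then (\ref{dom}) and the rearrangement inequality give, for both functions,
\[
E(d_i^+\1_A)\le E\big(f(|X_i|)P(A|\F_{i-1})\big)\le\int_0^{P(A)}f(Q_i)\le\frac{P(A)}u\int_0^uf(Q_i).
\]
Since $D<1$, it follows that $E(\sum_id_i^+|A)<1$. Thus $P(\sum_id_i^+\ge1)<u$. Outside an event of probability $2u$ we therefore have $S_k\le M_k+1$ for all $k$.

\emph{Step 2: barriers.} Let $K=\lfloor\log_2m\rfloor$ and $v_l=u\,2^{2^l}$, so that $v_K\le1<v_{K+1}$. For $1\le l\le K$, put $a_{i,l}=Q_i(v_l)\wedge1$, and define $M^l$ like $M$, with $T_{a_{i,l}}$ in place of $T_1$. By (\ref{var}), $E(M_n-M_n^l)^2\le v_l$. Kolmogorov's maximal inequality gives
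\begin{equation}\label{kol}
P\Big(\max_k|M_k-M_k^l|>2^{-l}\Big)\le4^lv_l.
\end{equation}

Let $\lambda_l(I)$ be the maximum of $\sum_j(\sum_{i\in I_j}a_{i,l}^2)^{1/2}$ over partitions of $I$ into $2^{l-1}$ intervals. Each of the $2^{l-1}$ integers $j\in(m-2^l,m-2^{l-1}]$ satisfies $Q_i(2^{-j})\ge a_{i,l}$. Hence $\sum_l\lambda_l(I^l)\le L<1$ whenever $I^K,\dots,I^1$ are disjoint intervals listed from left to right. Define $f_{K+1}=0$ and
\[
f_l(k)=\max_{0\le s\le k}\big\{f_{l+1}(s)+18\lambda_l((s,k])\big\}+10\cdot2^{-l}.
\]
Then $0\le f_{l+1}\le f_l\le28$. Let $\pi_l$ be the probability that $M_k>f_l(k)$ for some $k\le n$.

\emph{Step 3: induction.} Fix $l\le K$, and let $\tau$ be the first $k$ with $M_k>f_{l+1}(k)$. On $\{\tau=s\}$, for each $\lambda\in\{1,\frac12,\dots,2^{-l}\}$, apply Lemma \ref{az} to the longest interval $(s,t]$ with $\lambda_l((s,t])\le\lambda$. Rounding $\lambda_l((\tau,k])$ up to such a $\lambda$, we get
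\[
M_k^l-M_\tau^l\le16\lambda_l((\tau,k])+8\cdot2^{-l}\qquad\text{for all }k\ge\tau,
\]
outside an event of probability $(l+1)\exp\{-9\cdot2^{l-1}\}\pi_{l+1}$. Moreover, $M_\tau^l-M_{\tau-1}^l\le2a_{\tau,l}$ and $M_{\tau-1}\le f_{l+1}(\tau-1)$. Excluding also the event in (\ref{kol}), we obtain
\[
M_k\le f_{l+1}(\tau-1)+18\lambda_l((\tau-1,k])+10\cdot2^{-l}\le f_l(k),\qquad k\ge\tau.
\]
For $k<\tau$ the bound $M_k\le f_l(k)$ is automatic. Consequently,
\[
\pi_l\le4^lv_l+(l+1)\exp\{-9\cdot2^{l-1}\}\,\pi_{l+1}.
\]
We have $v_{l+1}=2^{2^l}v_l$ and $8(l+1)(2e^{-9/2})^{2^l}\le1$. Downward induction from $l=K+1$ gives $\pi_l\le2\cdot4^lv_l$. Thus $P(\max_kM_k>28)\le\pi_1\le32u$, which proves (\ref{up}).

\medskip
We turn to (\ref{low}). The lower bounds rest on the following device. Suppose that $A\in\F_{i-1}$, that $P(A)=w<1$ and that $\rho_i\in\C_i(w)$. To \emph{use $\rho_i$ on $A$} means to give $\widehat X_i$ the conditional law $\rho_i$ on $A$ and $(\mu_i-w\rho_i)/(1-w)$ off $A$. Both laws are centered, so $\widehat X_i$ is a martingale difference with law $\mu_i$. We add independent uniform variables to the filtration whenever an event has to be thinned.

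Here $\mu_i$ is the law of $\epsilon R_i$, with $\epsilon$ an independent fair sign. Let $\mu_i^w\in\C_i(w)$ be the law of $\epsilon Q_i(wU)$, with $U$ uniform on $(0,1)$. If $\Gamma=0$, independent summands will do, so assume $\Gamma>0$.

Suppose that $\Gamma=L$. In an optimal partition, keep the indices $j$ of one residue class modulo 4 whose terms add up to at least $L/4$. Enlarge their intervals so that they partition $[1,n]$. During $I_j$, use the laws $\mu_i^{2^{-j}}$ on an event $A_j$ of probability $2^{-j}$, the first of these events being chosen at time zero. Given $A_j$, by Lemma \ref{pz}, the sum over $I_j$ is at least half of the $j$-th term of $L$ with probability more than $1/16$. Choose $A_{j+4}\subset A_j$ inside this event. The last event has probability at least $u/16$, and $\widehat S_n\ge L/8$ on it.

Suppose that $\Gamma$ equals $V$ or $D$, and normalize $\Gamma=1$. By continuity, the corresponding defining inequality holds at $x=1$. Let $\xi_i$ be independent with laws $\mu_i^u$, and let $\kappa=\sum E(\xi_i^2\wedge1)$. If $\kappa\ge1/100$, use these laws on an event of probability $u$. Lemma \ref{pz} then gives (\ref{low}).

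If $\kappa<1/100$, then $D=1$. Put $a_i=E|\xi_i|\1_{\{|\xi_i|\le1\}}$, $a_i'=E|\xi_i|\1_{\{|\xi_i|>1\}}$ and $\delta_i=a_i\wedge a_i'$. Then $\sum\delta_i\ge1-\sum P(|\xi_i|>1)\ge1-\kappa$. Keep $|\xi_i|$, but bias the sign of $\xi_i$ to have conditional mean $\delta_i/a_i$ when $|\xi_i|\le1$ and $-\delta_i/a_i'$ otherwise, with $0/0=0$. The new law is centered and belongs to $\C_i(u/2)$. The sum $\sum\xi_i\1_{\{|\xi_i|\le1\}}$ now has mean at least $0.99$ and variance at most $\kappa$. It differs from $\sum\xi_i$ with probability at most $\kappa$. Hence $P(\sum\xi_i\ge1/2)\ge1/2$. Using the new laws on an event of probability $u/2$ completes the proof of Theorem \ref{th1}.

\medskip
In Corollary \ref{co1}, (b) implies (a) by (\ref{up}). If (a) holds, take $m=\lceil cn^\alpha\rceil$. For large $n$ we have $2^{-m}/2000>C\exp\{-cn^\alpha\}$, so (\ref{low}) forces $\Gamma([1,n],m)<40nx$.

\section{Proof of Theorem \ref{th2}}\label{s4}
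Write $\eta_i=X_i-c_i$. The set $\C_i(w)$ is convex, contains $\mu_i$, and grows as $w$ decreases. Adding to a centered part $\nu$ a multiple of $\mu_i-\nu$, we see that
\[
\frac{F_i(w,f)}w=\sup_{\rho\in\C_i(w)}\int f(|v-c_i|)\,\rho(dv),\qquad w\le1.
\]
The martingale property enters as follows. If $0\le W\le1$ is $\F_{i-1}$-measurable, then $E(W\1_{\{X_i\in\cdot\}})$ is a centered part of $\mu_i$ with mass $EW$.

\begin{lemma}\label{exc}
Let $h$ be bounded and Borel, let $w\le1/2$, and put $\bar h=\sup_{\rho\in\C_i(w)}\int h\,d\rho$. Then $H=E(h(X_i)|\F_{i-1})$ satisfies $E(H-\bar h)^+\le2w(\bar h-EH)$.
\end{lemma}
\emph{Proof.} The weight $W=\frac12\1_{\{H>\bar h\}}+w$ lies in $[0,1]$ and has mean at least $w$. The corresponding centered part, once normalized, belongs to $\C_i(w)$. Hence $E(W(H-\bar h))\le0$, which is the claim. \hfill$\Box$

\medskip
For the upper bound we may assume, by homogeneity, that $\Gamma^*<1$. We may also assume that $w_2<1$ and that $\F_0$ is trivial.

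\emph{Step 1: large jumps and drift.} Since $g_1(n)<1$, the choice $l=N+1$ in $\phi_i(1,1)$ gives $\sum_iP(|\eta_i|>1)<w_1$. Put $h_i(v)=c_i+T_1(v-c_i)$ and $d_i=E(h_i(X_i)|\F_{i-1})$. Let $\bar d_i$ and $\underline d_i$ be the supremum and the infimum of $\int h_i\,d\rho$ over $\C_i(u)$. Their partial sums lie in $[-1,1]$, because $D^*<1$. Lemma \ref{exc}, applied to $\pm h_i$, gives
\[
E\sum_i\big((d_i-\bar d_i)^++(\underline d_i-d_i)^+\big)\le2u\sum_i(\bar d_i-\underline d_i)\le4u.
\]
Let $M_k=\sum_{i\le k}(h_i(X_i)-d_i)$. Outside an event of probability $w_1+4u$, we have $|S_k|\le|M_k|+2$ for all $k$. It remains to show that $A=\{\max_k|M_k|>2015\}$ has probability at most $w_2$. Suppose that $P(A)>w_2$.

\emph{Step 2: zones.} Let $Z_i=P(A|\F_i)/P(A)$, and let $\tau_l$ be the first $i\in[0,n]$ with $Z_i\ge1/w_l$, or $\infty$ if there is none. Then
\[
0=\tau_{N+1}\le\tau_N\le\dots\le\tau_2=\infty,
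\]
and $P(\tau_l<\infty)\le w_l$ by Doob's inequality. For $1\le j\le N-1$, say that time $i$ is in \emph{zone} $j$ if $\tau_{j+2}\le i<\tau_{j+1}$. Every stopping time $\sigma$ satisfies
\begin{equation}\label{zone}
P(\sigma<\tau_{j+1}|A)=E(Z_\sigma\1_{\{\sigma<\tau_{j+1}\}})\le P(\sigma<\infty)/w_{j+1}.
\end{equation}

\emph{Step 3: three kinds of failure.} Fix $j\le N-1$ and write $r=r_j$. Note that $w_{j+1}=e^{48r}w_j$ and $w_{j+2}=e^{240r}w_j$.

A failure of the first kind occurs at time $i$ if, for some $l\in[j,N+1]$,
\[
\tau_l\le i-1\quad\text{and}\quad|\eta_i|>g_j(i)-g_{l+1}(i-1)+2^{1-j}.
\]
Let $z_i$ be the least multiple of $2^{-j}$ strictly above $g_j(i)$. Sort the indices $l$ into at most $2^j$ classes according to $\lfloor2^jg_{l+1}(i-1)\rfloor$. A failure for some member of a class implies, for its largest member $l$, that $\tau_l\le i-1$ and $|\eta_i|>z_i-g_{l+1}(i-1)$. This has probability at most $\phi_i(j,z_i)$. The number $z_i$ takes at most $2^j$ values. For each value $z$, the definition of $g_j$ gives $\sum_{i:z_i=z}\phi_i(j,z)<w_j$. So failures of the first kind have total probability at most $4^jw_j=rw_j$.

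Next let $y\in\{1,\frac12,\dots,2^{-j}\}$, and put
\[
G_i=E(\Phi_{j,y}(|\eta_i|)|\F_{i-1}),\qquad\bar G_i=F_i(w_j,\Phi_{j,y})/w_j.
\]
A failure of the second kind occurs at time $t<n$ if $\sum_{i\le t+1}(G_i-\bar G_i)^+>1$. This event belongs to $\F_t$. We have
\[
\Phi_{j,y}(v)\le e^{2r}4^j(v^2\wedge1)\le re^{2r}\Phi_{j,1}(v).
\]
Since $\beta_j([1,n])<1$, it follows that $\sum_i\bar G_i\le re^{3r}$. By Lemma \ref{exc}, failures of the second kind have probability at most $2re^{3r}w_j$ for each $y$.

Finally, put $s=\tau_{j+2}$, $\zeta_i=T_1(\eta_i/y)$ and $\zeta_i^0=\zeta_i-E(\zeta_i|\F_{i-1})$. A failure of the third kind occurs at time $t>s$ if $\prod_{s<i\le t}(1+G_i)\le e^{r+1}$ and
\[
\Big|\sum_{s<i\le t}\zeta_i^0\Big|>250\qquad\text{or}\qquad\sum_{s<i\le t}\1_{\{|\eta_i|>y\}}>250.
\]
With all expectations conditional on $\F_{i-1}$, Jensen's inequality and the arithmetic-geometric mean inequality give
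\[
Ee^{\pm2r\zeta_i^0}\le Ee^{2r\zeta_i}\,Ee^{-2r\zeta_i}\le(E\cosh2r\zeta_i)^2=(1+G_i)^2.
\]
Also $E\exp\{r\1_{\{|\eta_i|>y\}}\}\le1+G_i$, since $e^r\le\cosh2r$. By the maximal inequality for nonnegative supermartingales, failures of the third kind have, for each $y$, probability at most
\[
w_{j+2}\big(2e^{2r+2-500r}+e^{r+1-250r}\big)\le w_j.
\]

Let $\sigma_j$ be the first time of a failure of any kind, for any $y$. The three estimates give $P(\sigma_j<\infty)\le e^{6r_j}w_j$. By (\ref{zone}),
\[
\sum_jP(\sigma_j<\tau_{j+1}|A)\le\sum_je^{-42r_j}<1.
\]
Fix a point of $A$ at which $\sigma_j\ge\tau_{j+1}$ for all $j$.

\emph{Step 4: the bound at this point.} Let $I_j$ be the set of $i\le n$ such that $i-1$ is in zone $j$. The intervals $I_{N-1},\dots,I_1$ partition $[1,n]$. Let $y_j$ be the least $y\in\{1,\frac12,\dots,2^{-j}\}$ with $y>\beta_j(I_j)$. Then $\sum_jy_j\le2L^*+1\le3$. Call $i\in I_j$ \emph{big} if $|\eta_i|>y_j$.

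Take $y=y_j$. We have $\prod_{I_j}(1+\bar G_i)<e^{r_j}$, and there is no failure of the second kind before $\tau_{j+1}$. Hence $\prod_{I_j}(1+G_i)\le e^{r_j+1}$. In particular,
\[
\sum_{i\in I_j}P(|\eta_i|>y|\F_{i-1})\le\frac{e^{r_j+1}}{\cosh2r_j-1}\le2^{-j}.
\]
There is no failure of the third kind before $\tau_{j+1}$ either. Allowing for the last index of $I_j$, the partial sums of $\zeta_i^0$ over $I_j$ are at most 252 in absolute value, and $I_j$ has at most 251 big indices. Writing $T_1(\eta_i)=y\zeta_i+(T_1-T_y)(\eta_i)$ on each $I_j$, we obtain
\begin{equation}\label{path}
\max_k|M_k|\le252\cdot3+1+\sum_{i\text{ big}}|\eta_i|.
\end{equation}

Suppose that $i-1$ is in zone $l$ and $i$ is in zone $j\le l$. The absence of failures of the first kind gives
\[
|\eta_i|\le g_j(i)-g_{l+3}(i-1)+2^{1-j}.
\]
Associate with $i$ the segment $[g_{l+3}(i-1),g_j(i)]\subset[0,1]$. If $i'>i$ and $i'-1$ is in a zone $l'\le j-3$, then $g_{l'+3}(i'-1)\ge g_j(i)$, so the segments of $i$ and $i'$ do not overlap. This applies to all but at most $3\cdot251$ of the big indices after $i$. Hence the segments of the big indices have total length at most 754. Each zone contains at most 252 big indices, so the terms $2^{1-j}$ add up to at most 504.

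Now (\ref{path}) gives $\max_k|M_k|\le2015$, which contradicts the definition of $A$. This proves the upper bound.

\medskip
For the lower bound we treat $D^*$, $L^*$ and $J^*$ in turn, assuming each to be positive. Let $\rho\in\C_i(w)$, and let $\xi,\widetilde\xi$ be independent with law $(\rho+\mu_i)/2\in\C_i(w)$. Since $c_i$ is a median of $\mu_i$,
\begin{equation}\label{spread}
P(|\xi-\widetilde\xi|>x)\ge\tfrac14\,\rho\{v:|v-c_i|>x\},\qquad x\ge0.
\end{equation}

\emph{The term $D^*$.} Choose $x>D^*/2$, $t$ and $\rho_i$ as in its definition, and normalize $x=1$. Put $\kappa=\sum_{i\le t}\int((v-c_i)^2\wedge1)\rho_i(dv)$. If $\kappa\le1/100$, Chebyshev's inequality shows that the independent sum with laws $\rho_1,\dots,\rho_t$ has absolute value at least $1/2$ with probability at least $1/2$. If $\kappa>1/100$, let $\Sigma$ be the independent sum with laws $(\rho_i+\mu_i)/2$, and let $\widetilde\Sigma$ be an independent copy. By (\ref{spread}) and Lemma \ref{pz}, $P(\Sigma-\widetilde\Sigma\ge c)\ge c$ for an absolute constant $c>0$. Thus $P(|\Sigma|\ge c/2)\ge c/2$. In either case, use the chosen laws on an event of probability $u$.

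\emph{The term $L^*$.} Take an optimal partition and a $j$ with $y=\beta_j(I_j)/2>0$. Write $r=r_j$, and define $\bar G_i$ as above. For $i\in I_j$, choose $\rho_i\in\C_i(w_j)$ with $\int\Phi_{j,y}(|v-c_i|)\rho_i(dv)\ge\frac45\bar G_i$. Let $\xi_i,\widetilde\xi_i$ be independent with laws $(\rho_i+\mu_i)/2$, and let $\Sigma,\widetilde\Sigma$ be their sums over $I_j$. By (\ref{spread}), the sum $W=\sum_{I_j}T_1((\xi_i-\widetilde\xi_i)/y)$ satisfies
\[
Ee^{2rW}\ge\prod_{I_j}(1+\bar G_i/5)\ge\prod_{I_j}(1+\bar G_i)^{1/5}\ge e^{r/5}.
\]

We bound $p=P(W>1/40)$ from below by the classical iteration of L\'evy's inequality (see \cite{LT}). From any given time on, the partial sums of $W$ rise by more than $1/40$ with probability at most $2p$. Each such rise has size at most $41/40$. So $P(W>2q)\le(2p)^{q+1}$ for integers $q\ge1$, and
\[
Ee^{2rW}\le e^{r/20}+\sum_{q\ge1}(2pe^{4r})^q.
\]
As $r\ge4$, the last two displays force $p\ge e^{-5r}$.

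The contraction principle \cite[Theorem 4.4]{LT} states that $P(|\sum\theta_i\epsilon_ix_i|>x)\le2P(|\sum\epsilon_ix_i|>x)$ for independent fair signs $\epsilon_i$ and $|\theta_i|\le1$. Applied conditionally on the $|\xi_i-\widetilde\xi_i|$, it gives $P(|\Sigma-\widetilde\Sigma|>y/40)\ge e^{-5r}$. Comparing $\Sigma$ with one of its medians, we find a number $q_j$ such that
\[
\min\Big\{P(\Sigma\le q_j),\ P\Big(\Sigma\ge q_j+\frac{\beta_j(I_j)}{160}\Big)\Big\}\ge\frac{e^{-5r}}4\ge e^{-12r}=\frac{w_{j-1}}{w_j}.
\]
If $\beta_j(I_j)=0$, this holds with $\rho_i=\mu_i$ and $q_j$ a median of $\Sigma$.

For $j=N,\dots,1$, use the laws of the $\xi_i$ during $I_j$ on an event $A_j$ of probability $w_j$. We can choose $A_{j-1}\subset A_j$ always inside the first of the two events above, or always inside the second. On an event of probability $w_0\ge u$, the first choice gives $\widehat S_n\le\sum q_j$, and the second gives $\widehat S_n\ge\sum q_j+L^*/160$. For one of the two martingales, $P(|\widehat S_n|\ge L^*/320)\ge u$.

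\emph{The term $J^*$.} Normalize $g_1(n)=1$, and put $\delta_j=2^{-j-2}$. A \emph{target} is a pair $(j,z)$, where $1\le j\le N$ and $z\in(0,1)$ is a multiple of $\delta_j$. Its \emph{quota} is $\delta_j^2w_j/8$. The sum of $\delta_j^2$ over all targets is at most $1/4$.

We construct two martingales $S^+,S^-$ with marginal laws $\mu_i$ on one probability space. Each point carries a label, which is \emph{root}, \emph{dead} or a target. Initially all labels are root. We maintain two properties at each time $t$.
\begin{enumerate}
\item[(a)] $S_t^+-S_t^-=0$ on the root, and $S_t^+-S_t^-\ge z-\delta_j$ on the label $(j,z)$.
\item[(b)] The probability that has entered $(j,z)$ is $\frac18\delta_j^2\min\{w_j,\sum_{i\le t}\phi_i(j,z)\}$. In particular, the quota has been reached if $z<g_j(t)$.
\end{enumerate}

At step $i$, consider each target $(j,z)$ that is below its quota and has $\phi=\phi_i(j,z)>0$. Choose $l\in[j,N+1]$ and a centered part $\nu$ of $\mu_i$ such that
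\[
|\nu|\le w_l,\qquad\nu\{v:|v-c_i|>y\}\ge\phi/2,\qquad\text{where }y=z-g_{l+1}(i-1).
\]
The measure $\nu'=(\nu+|\nu|\mu_i)/2$ is a centered part of mass $|\nu|$. There are measures $\nu^+,\nu^-$, each of mass $\phi/8$, such that $\nu^++\nu^-\le\nu'$ and the values of $\nu^+$ exceed those of $\nu^-$ by at least $y$. Indeed, take one of them from $\nu/2$, on the heavier of the sets $\{v>c_i+y\}$ and $\{v<c_i-y\}$. Take the other from $|\nu|\mu_i/2$, on $\{v\le c_i\}$ or $\{v\ge c_i\}$ respectively.

The \emph{source} of $(j,z)$ at this step is the target $(l+1,z')$ with the largest $z'<g_{l+1}(i-1)$, or the root if there is none. By (a), on the source,
\[
S_{i-1}^+-S_{i-1}^-\ge g_{l+1}(i-1)-2\delta_{l+1}\ge g_{l+1}(i-1)-\delta_j.
\]
Select a portion of the source of probability $a|\nu|$. Here $a=\delta_j^2$, reduced if necessary so that the quota is met exactly. Portions for different targets are disjoint. On this portion draw the increments $(X_i^+,X_i^-)$, independently of the past, in one of three ways:
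\begin{itemize}
\item with total probability $a\phi/8$, from the normalized $(\nu^+,\nu^-)$, and the label becomes $(j,z)$;
\item with the same probability, from the normalized $(\nu^-,\nu^+)$, and the label becomes dead;
\item otherwise $X_i^+=X_i^-$ is drawn from the normalized $\nu'-\nu^+-\nu^-$, and the label is kept.
\end{itemize}
On the portion, both increments have the centered conditional law $\nu'/|\nu|$. Outside all portions, keep the labels and draw $X_i^+=X_i^-$ from the normalized measure $\mu_i-\sum a\nu'$. This measure is centered, and it is nonnegative because $\sum a\le1/4$. So $X_i^+$ and $X_i^-$ are martingale differences with law $\mu_i$, and (a) and (b) are preserved.

We must check that the sources are large enough. A source $(l+1,z')$ has received its quota, which exceeds $w_l$. It serves only targets with $j\le l$, and loses twice what they receive from it. Its total loss is therefore at most $w_l/16$, while the portions requested at one step add up to at most $w_l/4$. Likewise, the root starts with probability 1, loses at most $1/16$, and is asked for at most $1/4$ at one step.

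The target $(1,7/8)$ is never a source, and it reaches its quota $w_1/512\ge u$ by time $n$. On it, $S_n^+-S_n^-\ge3/4$. Hence $P(|S_n^\pm|\ge3/8)\ge u/2$ for one choice of sign. This completes the proof of the lower bound.

\section{Proof of Theorem \ref{th3} and Corollary \ref{co2}}\label{s5}
Suppose that the series in (i) converges for a given $\varepsilon$. Then $m_k^*(\varepsilon)\ge2$ for large $k$. Apply Theorem \ref{th2} on $B_k$ with $m=m_k^*(\varepsilon)-1$, or with $m\to\infty$ if $m_k^*(\varepsilon)=\infty$. By the Borel--Cantelli lemma, almost surely the partial sums over $B_k$ are bounded in absolute value by $C\varepsilon2^k$ for all large $k$. Summing over the blocks gives $\limsup|S_n|/b_n\le2C\varepsilon$.

Suppose that the series diverges for a given $\varepsilon$. On each block with $m=m_k^*(\varepsilon)<\infty$, take the martingale from the lower bound of Theorem \ref{th2}. Make the blocks independent, and use independent summands elsewhere. By the second Borel--Cantelli lemma, almost surely some partial sum over $B_k$ is at least $\varepsilon2^k/C$ in absolute value for infinitely many $k$. Hence $\limsup|S_n|/b_n\ge\varepsilon/(4C)$. If the series diverges for every $\varepsilon$, choose $\varepsilon_k\to\infty$ so slowly that $\sum_k2^{-m_k^*(\varepsilon_k)}=\infty$. The same construction then gives $\limsup|S_n|/b_n=\infty$.

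This proves the assertions involving $m_k^*$. Those involving $m_k$ follow in the same way from Theorem \ref{th1}, since (\ref{dom}) is preserved when a martingale $S$ is replaced by $-S$.

\medskip
For Corollary \ref{co2}, take $b_n=n$. For $k\ge3$, put $m=\lceil\log_2k\rceil$, $K=\lfloor\log_2m\rfloor$ and $h=2^k/K$. Inside $B_k$ place disjoint intervals $H_K,\dots,H_1$ from left to right, where $H_l$ has $2^{l-1}$ elements. For $i\in H_l$, let $R_i=h2^{-l}$ with probability $2^{2^l-m}$, and $R_i=0$ otherwise. All other $R_i$ are zero. Let $\mu_i$ be the law of $\epsilon R_i$. For $i\in H_l$ we have
\[
Q_i(2^{-j})=h2^{-l}\1_{\{j>m-2^l\}}.
\]
Give each index of $H_l$ its own interval $I_j$, with $j\in(m-2^l,m-2^{l-1}]$. This shows that $\Gamma(B_k,m)\ge Kh/2=2^{k-1}$. So $2^{-m_k(1/4)}\ge1/(2k)$, and the strong law fails for some martingale.

Now reverse each block, and consider a partition of $B_k$ into at most $m+2K$ intervals. Suppose that the leftmost index contributing to $L$ belongs to $H_l$. Its interval has a number $j>m-2^l$, so at most $2^l+2K$ intervals contribute. Only $H_l,\dots,H_K$ contribute, and their squared step sizes add up to at most $h^22^{-l}$. The Cauchy--Schwarz inequality gives $L\le h\sqrt{1+K}=o(2^k)$, while $V,D\le h$ by (\ref{VD}). Thus, for each $\varepsilon>0$ and all large $k$,
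\[
2^{-m_k(\varepsilon)}\le2^{-m-2K}\le\frac4{k(\log_2k)^2}.
\]
By Theorem \ref{th3}, the strong law now holds for every martingale.

\section{Proof of Theorem \ref{th4}}\label{s6}
Suppose that the four series converge. Define $X_i',X_i''$ like $\xi_i',\xi_i''$, and put $d_i=E(X_i'|\F_{i-1})=-E(X_i''|\F_{i-1})$. Almost surely $X_i=X_i'$ for large $i$. The martingale $\sum(X_i'-d_i)$ is bounded in $L^2$, and $\sum Ed_i=\sum E\xi_i'$ converges. The two expressions for $d_i$ give
\[
E|d_i-Ed_i|\le\min\{E|\xi_i'-E\xi_i'|,\ 2E|\xi_i''|\},
\]
so $\sum(d_i-Ed_i)$ converges absolutely a.s. Hence $S_n$ converges a.s.

If one of the first three series diverges, the independent series diverges a.s., by Kolmogorov's theorem. Suppose that only the fourth diverges. Drop the index $i$, and put $p=P(|\xi|>1)$, $a=E|\xi'-E\xi'|$ and $b=E|\xi''|$. We claim that there is a function $h$ of $\xi$ with
\begin{equation}\label{tilt}
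|h|\le1,\qquad Eh=E(\xi h)=0,\qquad E(\xi'h)\ge(a\wedge b-3p)/4.
\end{equation}
If $a\wedge b\le3p$, take $h=0$. Otherwise $p<1$. Let $s=\operatorname{sgn}(\xi'-E\xi')$ and
\[
h_1=\big(s-E(s\mid|\xi|\le1)\big)\1_{\{|\xi|\le1\}},\qquad h_2=\operatorname{sgn}\xi''-E\operatorname{sgn}\xi''.
\]
Both functions have mean zero and are bounded by 2. Moreover,
\[
a_1:=E(\xi h_1)=E(\xi'h_1)=E\big((\xi'-E\xi')h_1\big)\ge a-2p>0,
\]
while $E(\xi h_2)=b$ and $|E(\xi'h_2)|\le p$. Therefore $h=\frac14(a_1\wedge b)(h_1/a_1-h_2/b)$ satisfies (\ref{tilt}).

Write $h^{(i)}$ for the function obtained from $\mu_i$. Let $\theta$ be a fair sign, known at time zero. Given $\theta$, let the $X_i$ be independent with the centered laws $(1+\theta h^{(i)})\mu_i$. They are martingale differences with marginal laws $\mu_i$. Given $\theta$, the series of their truncated means is $\sum_i(E\xi_i'+\theta E(\xi_i'h^{(i)}))$, which diverges by (\ref{tilt}). By Kolmogorov's theorem, $S_n$ diverges a.s.

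\end{document}
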